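\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\RecSP}{\textsc{Rec~SP}}
\newcommand{\dtw}{\mathrm{dtw}}
\newcommand{\oc}{\overline{c}}
\newcommand{\kD}{\mathsf{D}}
\newcommand{\kP}{\mathsf{P}}
\newcommand{\kU}{\mathsf{U}}
\newcommand{\kW}{\mathsf{W}}
\newcommand{\kR}{\mathsf{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Recoverable robust shortest path problem under interval uncertainty: faster algorithms for acyclic digraphs and a dichotomy for topological-minor-closed classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem with interval second-stage costs and no uncertainty budget. Jackiewicz, Kasperski and Zieli\'nski solved it in acyclic multidigraphs with $n$ nodes and $m$ arcs in $O(n^2mk^2)$ time for the arc inclusion and arc exclusion neighborhoods, and in $O(n^2mk^3)$ time for the symmetric difference neighborhood, where $k$ is the recovery parameter. We give one deterministic algorithm for all three neighborhoods that runs in $O((nm\sqrt{k}+n^{3/2}m^{1/2}k)\log^2 n)$ time. For acyclic digraphs without parallel arcs this is $O(n^3\sqrt{k}\log^2 n)$, so the worst-case exponent of $n$ drops from 6 or 7 to 3.5. For $11\le k\le n/9$ we prove that pure dynamic programming, modeled by $(\min,+)$ circuits, needs $\Omega(n^3\sqrt{k})$ operations, even if it is randomized with one-sided error. We then extend polynomial solvability to digraphs of bounded directed treewidth. When $k$ is part of the input, the problem is strongly NP-hard in every other class closed under topological minors, for instance in planar digraphs.
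\end{abstract}

\section{Introduction}

Recoverable robustness, proposed by Liebchen et al.~\cite{LLMS09}, models decisions that may be partly revised. A solution is bought at known costs. New costs are then drawn from an uncertainty set, and the solution may be exchanged for a similar one. The aim is to minimize the sum of the two costs in the worst case. If each uncertain cost ranges over its own interval, the task is to find two solutions that are cheap under two given cost vectors and differ in few elements. This can be done in polynomial time for spanning trees~\cite{HKZ17} and, more generally, for matroid bases~\cite{LPT22}, but it is NP-hard for assignments~\cite{FHLW21}.

For shortest paths, the difficulty depends on the graph. B\"using~\cite{B12} proved strong NP-hardness and inapproximability in general digraphs when the recovery may add at most $k$ arcs. Hardness for the two other usual measures of similarity follows from~\cite{SAO09,NO13}. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ} showed that all three variants are polynomially solvable in acyclic multidigraphs. With $n$ nodes and $m$ arcs, their algorithms take $O(n^2mk^2)$ time for the arc inclusion and arc exclusion neighborhoods and $O(n^2mk^3)$ time for the symmetric difference neighborhood. We know of no better bounds for general acyclic multidigraphs. For the first two neighborhoods, they also proved hardness in digraphs that become acyclic and planar when $O(k)$ arcs are deleted, and they left the third case open. Their later papers~\cite{JKZa,JKZb} concern budgeted uncertainty, under which the problem is NP-hard already in layered digraphs.

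In this paper, we improve the theorem of~\cite{JKZ} on acyclic multidigraphs in two respects. The first is the running time. We solve all three variants in $O((nm\sqrt{k}+n^{3/2}m^{1/2}k)\log^2 n)$ time. For digraphs without parallel arcs this is $O(n^3\sqrt{k}\log^2 n)$, and hence $O(n^{3.5}\log^2 n)$, while the earlier bounds reach $n^6$ and $n^7$. We also prove a lower bound of $\Omega(n^3\sqrt{k})$, for $11\le k\le n/9$, on the size of dynamic programs that use only minima and sums. This bound does not cover arbitrary algorithms. In fact, we show that a truly subcubic $(\min,+)$ matrix product, as recently announced in~\cite{AV26,EZ26}, brings the exponent below~3.5.

The second is the class of graphs. Acyclic digraphs are those of directed treewidth~0, and we solve the problem in $n^{O(w+1)}$ time for directed treewidth~$w$. If $k$ is part of the input and $\mathrm{P}\ne\mathrm{NP}$, then bounded directed treewidth is exactly the condition for polynomial solvability in a class closed under topological minors. Our hard instances are planar, have maximum degree~3, and become acyclic when at most $k$ arcs are deleted. They work for all three neighborhoods, so they also settle the case left open in~\cite{JKZ}.

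We build on several known ideas. Cutting the two paths at their common nodes and passing to a constrained shortest path problem is the approach of~\cite{JKZ}. Small sets that hit long paths were used by Ullman and Yannakakis~\cite{UY91}, and we compute them by the deterministic doubling method of Karczmarz and Sankowski~\cite{KS21}. Storing hop-constrained distances implicitly, instead of tabulating them, is also the idea of the oracles in~\cite{VXXZ}. Our new step is to keep one of the two paths waiting at a node of the hitting set while the other advances arc by arc. The lower bound applies parse tree counting in the style of Jerrum and Snir~\cite{JS82} to a new family of instances. The algorithm for bounded directed treewidth adapts the linkage technique of Johnson et al.~\cite{JRST01}; see also the metatheorem of~\cite{O16} on unions of a fixed number of paths. The hardness proof tests consistency at the crossings of rows and columns, a standard pattern in reductions from \textsc{Clique} (see~\cite[Chapter~14]{CFK15}). The dichotomy then rests on the directed grid theorem~\cite{KK15}.

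The problem is stated in Section~\ref{secdef}. Section~\ref{secdag} contains the algorithms and the lower bound for acyclic multidigraphs. Section~\ref{seccyc} treats multidigraphs with cycles. Open questions are collected in Section~\ref{secconc}.

\section{Recoverable robust shortest path problem}
\label{secdef}

Let $G=(V,A)$ be a multidigraph with $n$ nodes, $m$ arcs and two distinct nodes $s,t$. We write $\Phi$ for the set of simple $s$-$t$ paths and assume that $\Phi\neq\emptyset$. Paths are treated as sets of arcs, so $|P|$ is the number of arcs of $P$. We put $c(P)=\sum_{e\in P}c_e$ and $[N]=\{1,\dots,N\}$.

An arc $e$ has a known first-stage cost $C_e$, and its second-stage cost lies in an interval with upper end $\oc_e$. After the second-stage costs are revealed, the first-stage path $X$ may be replaced with any path in
\[
\Phi(X,k)=\{Y\in\Phi:\rho(X,Y)\le k\},\qquad
\rho(X,Y)=\lambda_1|X\setminus Y|+\lambda_2|Y\setminus X|.
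\]
The choices $(\lambda_1,\lambda_2)=(0,1)$, $(1,0)$ and $(1,1)$ give the \emph{arc inclusion}, \emph{arc exclusion} and \emph{arc symmetric difference} neighborhoods, respectively. The integer $k\ge1$ is the \emph{recovery parameter}. The upper ends of the intervals form a worst scenario for every $X$. Hence the robust problem is equivalent to
\[
\textsc{Rec SP}:\quad \mathrm{OPT}=\min\{C(X)+\oc(Y): X,Y\in\Phi,\ \rho(X,Y)\le k\}
\]
(see~\cite{B12,JKZ}). A pair $(X,Y)$ with $\rho(X,Y)\le k$ is \emph{feasible}. We also write $c^1=C$ and $c^2=\oc$. Our algorithms accept arbitrary real costs, and an addition or comparison counts as one step.

We first simplify the input in linear time, which is not included in the bounds below. Delete the loops and all nodes that lie on no $s$-$t$ walk. From each set of parallel arcs keep one arc minimizing $C_e$, one minimizing $\oc_e$ and one minimizing $C_e+\oc_e$. This preserves OPT. Indeed, an arc used by both paths can be replaced with the third of these arcs, and an arc used by one path with the first or the second, without increasing the cost or $\rho$. Moreover, $\rho(X,Y)<2n$ for all $X,Y\in\Phi$. So we may assume that
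\begin{equation}
\label{sizes}
n-1\le m\le 3n^2,\qquad 1\le k\le 2n.
\end{equation}

Table~\ref{tab1} compares our results with those of~\cite{JKZ}. For layered and arc series-parallel multidigraphs, the specialized algorithms of~\cite{JKZ} remain preferable.

\begin{table}[ht]
\begin{small}
\caption{Results for \RecSP{} with $k$ part of the input. Every entry in the last column holds for all three neighborhoods.}
\label{tab1}
\begin{center}
\begin{tabular}{l|l|l}
\hline
Multidigraph & Results of~\cite{JKZ} & This paper\\ \hline\hline
Acyclic & $O(n^2mk^2)$ (incl., excl.) & $O((nm\sqrt{k}+n^{3/2}m^{1/2}k)\log^2 n)$,\\
 & $O(n^2mk^3)$ (sym.) & hence $O(n^3\sqrt{k}\log^2 n)$\\ \cline{2-3}
 & & $\Omega(n^3\sqrt{k})$ for $(\min,+)$ circuits,\\
 & & if $11\le k\le n/9$\\ \hline
Directed treewidth $w$ & polynomial for $w=0$ & $n^{O(w+1)}$\\ \hline
Acyclic planar after & strongly NP-hard (incl., excl.) & strongly NP-hard,\\
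deleting $O(k)$ arcs & open (sym.) & even if $G$ itself is planar\\ \hline
Topological-minor- & & polynomial if the directed treewidth\\
closed class & & is bounded, else strongly NP-hard\\ \hline
\end{tabular}
\end{center}
\end{small}
\end{table}

\section{The \RecSP{} problem in acyclic multidigraphs}
\label{secdag}

Throughout this section $G$ is acyclic, so every walk is a simple path. We number the nodes in topological order.

As in~\cite{JKZ}, we use the \emph{constrained shortest path problem} (\textsc{CSP}). Its input is an acyclic multidigraph $G'=(V',A')$ in which each arc has a cost and a nonnegative integer \emph{time}. It asks for a cheapest path of total time at most $k$ between two given nodes. The problem is solved in $O(|A'|k)$ steps by computing, in topological order, the minimum cost $f(x,j)$ of reaching node $x$ in time exactly $j$, for $j=0,\dots,k$ (see, e.g.,~\cite{H92}).

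Two paths $X,Y\in\Phi$ visit their common nodes in the same order. Cutting them at these nodes gives a sequence of \emph{segments} $(P_1,P_2)$, where $P_1\subseteq X$ and $P_2\subseteq Y$ have the same end nodes. Either $P_1=P_2$ is a single arc, or neither subpath contains an arc of $X\cap Y$. In the second case we call the segment a \emph{detour}. Thus
\begin{equation}
\label{detours}
\rho(X,Y)=\sum_{\text{detours }(P_1,P_2)}\bigl(\lambda_1|P_1|+\lambda_2|P_2|\bigr).
\end{equation}

A first improvement on~\cite{JKZ} comes from the product graph of Perl and Shiloach~\cite{PS78}. Its node set is $V\times V$. Coordinate $i$ may move alone along an arc $e$, at cost $c^i_e$ and in time $\lambda_i$. From a node $(v,v)$, both coordinates may also move together along $e$, at cost $c^1_e+c^2_e$ and in time~0. A path from $(s,s)$ to $(t,t)$ projects to a pair $(X,Y)$ of the same cost, and its time is at least $\rho(X,Y)$. By~(\ref{detours}), every pair is the projection of a path of time exactly $\rho(X,Y)$. This solves \RecSP{} in $O(nmk)$ time, which can be of order $n^4$. We will save a further factor of $\sqrt{\min\{k,m/n\}}$, up to logarithms, by using a smaller graph.

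\subsection{Hub sets}

Fix a cost vector $c$. A set $S\subseteq V$ is an \emph{$L$-hub set} if every path $P$ with $|P|\ge L$ can be replaced with a path $P'$ such that $P'$ has the same end nodes, $|P'|=|P|$, $c(P')\le c(P)$, and some node of $P'$ other than its first node is in $S$. The next lemma is the construction of~\cite{KS21}, adapted so that the number of arcs is preserved.

\begin{lem}
\label{lemhub}
In $O(nm\log^2 n)$ time one can compute, for all powers of two $L\le k$, an $L$-hub set $S_L$ of size $O((n/L)\log n)$.
\end{lem}
\begin{proof}
Put $S_1=V$, and suppose that $S_L$ is known. For all $z\in S_L$ and $v\in V$, store a cheapest $z$-$v$ path with exactly $L$ arcs, if one exists. The Bellman--Ford recursion finds these paths in $O(|S_L|mL)=O(nm\log n)$ time.

Form $S_{2L}$ by repeatedly adding a node that lies on the largest number of stored paths not yet hit. There are at most $n^2$ stored paths, each with $L+1$ distinct nodes. So each step hits at least a fraction $L/n$ of the remaining paths, and all paths are hit after at most $1+2(n/L)\ln n$ steps. With a counter at each node, this takes $O(|S_L|nL+n^2)=O(nm\log n)$ time.

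Now let $|P|\ge 2L$. Apply the property of $S_L$ to the first $L$ arcs of $P$. The new path contains a node $z\in S_L$ that is not its first node and is followed by at least $L$ arcs. Replace the $L$ arcs following $z$ with the stored path between the same two nodes. The number of arcs is unchanged and the cost does not grow. The resulting path meets $S_{2L}$ at $z$ or later. Hence $S_{2L}$ is a $2L$-hub set. There are $O(\log n)$ values of $L$, which gives the total time.
\end{proof}

\subsection{A faster algorithm}

For $i\in\{1,2\}$, let $D_i(u,v,h)$ be the minimum of $c^i(P)$ over the $u$-$v$ paths $P$ with $\lambda_i|P|=h$. The empty path is allowed if $u=v$, and the minimum over the empty set is $+\infty$. If one of $u,v$ is fixed, all values with $h\le l$ can be computed in $O(m(l+1))$ time. For $\lambda_i=1$ this is the Bellman--Ford recursion. For $\lambda_i=0$ only $h=0$ matters, and the values are ordinary distances in an acyclic graph.

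We fix a threshold $H$ and treat short and long detours differently. A short detour becomes a single arc. In a long detour, one of the two paths can be routed through a hub. That path jumps to the hub, waits there while the other path moves, and then jumps to the end of the detour. While it waits, only the hub has to be remembered, and there are few hubs.

\begin{lem}
\label{lemred}
Let $H\le k$ be a power of two. For each of the three neighborhoods, \RecSP{} in an acyclic multidigraph reduces in $O(nmH+n^2H^2+nm\log^2 n)$ time to \textsc{CSP} with time limit $k$ in an acyclic multidigraph $G'$ with
\[
O\Bigl(n^2H+\frac{nm}{H}\log n+n^2\log^2 n\Bigr)
\]
arcs.
\end{lem}
\begin{proof}
Let $S^i_L$ be the sets given by Lemma~\ref{lemhub} for the costs $c^i$. The graph $G'$ contains the nodes of $V$ and the following three kinds of elements. Arcs of infinite cost are omitted.
\begin{enumerate}
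\item For each $e=(u,v)\in A$, there is an arc $(u,v)$ of cost $c^1_e+c^2_e$ and time $0$.
\item For all distinct $u,v\in V$ and $0\le h\le 2H-2$, there is an arc $(u,v)$ of time $h$ and cost
\[
\min\{D_1(u,v,h_1)+D_2(u,v,h_2): h_1+h_2=h,\ 0\le h_1,h_2<H\}.
\]
\item For each $i$ with $\lambda_i=1$, each power of two $L$ with $H\le L\le k$, and each $z\in S^i_L$, there is a separate copy $G(i,L,z)$ of $G$. In this copy, arc $e$ has cost $c^{3-i}_e$ and time $\lambda_{3-i}$. Every $v\in V$ is joined to its copy $\tilde v$ by
\begin{itemize}
\item \emph{entry arcs} $(v,\tilde v)$ of time $h$ and cost $D_i(v,z,h)$, for $1\le h<2L$,
\item \emph{exit arcs} $(\tilde v,v)$ of time $h$ and cost $D_i(z,v,h)$, for $0\le h<2L$.
\end{itemize}
\end{enumerate}

The \emph{group} of $v\in V$ consists of $v$ and all its copies. An entry arc at $v$ exists only if $v<z$, and an exit arc only if $z\le v$. Order the group of $v$ by listing first the copies with $z\le v$, then $v$, and then the copies with $z>v$. Entry and exit arcs go forward in this order. Every other arc goes from the group of some $u$ to the group of some $v>u$. Therefore $G'$ is acyclic.

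There are $O(n^2H)$ arcs of kinds 1 and 2, and their costs are computed in $O(nmH+n^2H^2)$ time. Summing $O((n/L)\log n)$ over the powers of two $L\ge H$ shows that there are $O((n/H)\log n)$ copies. A copy $G(i,L,z)$ has $m$ inner arcs. It has $O(nL)$ entry and exit arcs, whose costs are computed in $O(mL)$ time. For each $L$, this gives $O(n^2\log n)$ entry and exit arcs and $O(nm\log n)$ time. The stated bounds follow.

It remains to show that, for every real $UB$, there is a feasible pair $(X,Y)$ of cost at most $UB$ if and only if $G'$ has an $s$-$t$ path of time at most $k$ and cost at most $UB$.

($\Rightarrow$) Translate the segments of $(X,Y)$ one by one. A common arc becomes an arc of kind~1. Let $(P_1,P_2)$ be a detour from $u$ to $v$, and put $h_i=\lambda_i|P_i|$. If $h_1,h_2<H$, take the arc $(u,v)$ of kind~2 with time $h_1+h_2$.

Otherwise $h_i\ge H$ for some $i$. Then $\lambda_i=1$, and $H\le|P_i|\le k$ by~(\ref{detours}). Let $L$ be the power of two with $L\le|P_i|<2L$, so that $H\le L\le k$. The hub property gives a $u$-$v$ path that costs at most $c^i(P_i)$ and passes through some $z\in S^i_L$. It has $h\ge1$ arcs before $z$ and $h'\ge0$ arcs after $z$, where $h+h'=h_i<2L$. Enter $G(i,L,z)$ at $u$ by the arc of time $h$, follow the copy of $P_{3-i}$, and leave at $v$ by the arc of time $h'$.

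In both cases we get a $u$-$v$ path in $G'$ of time $h_1+h_2$ and cost at most $c^1(P_1)+c^2(P_2)$. By~(\ref{detours}), the concatenation of these paths has time $\rho(X,Y)\le k$, and its cost is at most $UB$.

($\Leftarrow$) Cut the given path at the nodes of $V$. Each piece, say from $u$ to $v$, is an arc of kind~1, an arc of kind~2, or a passage through one copy. An arc of kind~1 gives an arc of $G$, which we put in both $X$ and $Y$. Any other piece gives two $u$-$v$ paths $P_1,P_2$ in $G$ such that the piece has cost $c^1(P_1)+c^2(P_2)$ and time $\lambda_1|P_1|+\lambda_2|P_2|$. For kind~2 this holds by definition. For a passage through $G(i,L,z)$, the path $P_i$ is the concatenation of the paths represented by the entry and exit arcs, and $P_{3-i}$ is the path followed inside the copy. We put $P_1$ in $X$ and $P_2$ in $Y$.

Since $G$ is acyclic, $X,Y\in\Phi$. Every arc of $X\setminus Y$ lies in some $P_1$, and every arc of $Y\setminus X$ lies in some $P_2$. Hence $\rho(X,Y)\le k$, and the cost is at most $UB$. Finally, an arc of time $h$ is expanded in $O(m(h+1))$ steps, and at most $2n$ arcs need expanding. So $X$ and $Y$ are recovered in $O(nm)$ time.
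\end{proof}

\begin{thm}
\label{thmdag}
For each of the three neighborhoods, \RecSP{} in an acyclic multidigraph can be solved deterministically in
\[
O\bigl((nm\sqrt{k}+n^{3/2}m^{1/2}k)\log^2 n\bigr)
\]
time. Under~(\ref{sizes}), this is $O(n^3\sqrt{k}\log^2 n)$.
\end{thm}
\begin{proof}
Building $G'$ and solving \textsc{CSP} in it takes
\[
O\Bigl(nmH+n^2kH+\frac{nmk}{H}\log n+(nm+n^2k)\log^2 n\Bigr)
\]
time. Let $H$ be the largest power of two with $H^2\le\min\{k,\lceil m/n\rceil\}$. Then $nmH\le nm\sqrt{k}$ and $n^2kH=O(n^{3/2}m^{1/2}k)$. These two estimates also bound $nm$ and $n^2k$. Moreover, $nmk/H=O(nm\sqrt{k}+n^{3/2}m^{1/2}k)$. The last statement follows from $m\le3n^2$ and $k\le2n$.
\end{proof}

Most arcs of $G'$ lie in blocks of size $n\times n$. The algorithm can therefore use any fast method for the $(\min,+)$ matrix product.

\begin{cor}
\label{corminplus}
Suppose that the $(\min,+)$ product of two $r\times r$ matrices over $\mathbb{R}\cup\{+\infty\}$ can be computed in $O(r^{3-\delta})$ time, where $0<\delta\le1/2$. Then, for each of the three neighborhoods, \RecSP{} in an acyclic multidigraph can be solved in $O(n^3k^{1/2-\delta}\log^2 n)$ time.
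\end{cor}
\begin{proof}
Let $H$ be the largest power of two with $H^2\le k$. If $\lambda_i=1$, the matrices $D_i(\cdot,\cdot,h)$, $h<H$, are the successive $(\min,+)$ powers of the cost matrix. They are computed in $O(Hn^{3-\delta})=O(n^3k^{1/2-\delta})$ time. The rest of the construction of $G'$ takes $O(n^3\log^2 n)$ time.

Divide the arcs that join different groups into \emph{families}. A family consists of the inner arcs of one copy, or of the arcs within $V$ that have one given time. All arcs of a family have the same time, so the family is described by an $n\times n$ matrix of cheapest costs. There are $O(H+(n/H)\log n)=O((n/\sqrt{k})\log n)$ families.

Compute the values $f(x,j)$ by recursion on intervals of groups. For a single group, relax its exit arcs and then its entry arcs. Over all groups this costs $O(n^2k\log^2 n)$. For an interval of $r>1$ groups, process the first half, relax all arcs from the first half to the second, and then process the second half. In this way each arc is relaxed after the values at its tail have become final.

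For one family, the middle step is a $(\min,+)$ product of matrices of dimensions at most $(k+1)\times r$ and $r\times r$, followed by a shift of the time index. Splitting the matrices into square blocks of side $\min\{r,k\}$ performs it in $O(r^2k\min\{r,k\}^{-\delta})$ time. One level of the recursion has $O(n/r)$ intervals. The function $r\min\{r,k\}^{-\delta}$ increases with $r$, and it equals $2nk^{-\delta}$ at $r=2n$. So one level costs $O(n^2k^{1-\delta})$ per family. Multiplying by the number of families and by the $O(\log n)$ levels gives the bound. An optimal path is traced back from $f$ in $O(|A'|)$ time.
\end{proof}

A truly subcubic $(\min,+)$ product was announced by Alman and Vassilevska Williams~\cite{AV26}. The preprint~\cite{EZ26} states the exponent $2.9929729$ for real entries. With that value, Corollary~\ref{corminplus} gives $O(n^{3.493})$ time. None of our other results depends on these two preprints.

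\subsection{A lower bound for pure dynamic programming}

Fix $G$, $s$, $t$, $k$ and the neighborhood, and regard the costs as variables. The inputs of a \emph{$(\min,+)$ circuit} are the variables $C_e,\oc_e$ and constants from $[0,+\infty]$. Each gate takes the minimum or the sum of two earlier values. Such circuits are the standard model of pure dynamic programming~\cite{J23}. A \emph{randomized pure dynamic program of size $M$} is a probability distribution on circuits with at most $M$ gates such that, for every nonnegative cost vector,
\begin{itemize}
\item[(i)] every circuit of the distribution outputs at least OPT, and
\item[(ii)] the output equals OPT with probability at least $1/2$.
\end{itemize}
A single circuit that always outputs OPT is a special case.

Our algorithm yields such a program. Apart from the choice of hubs, it computes OPT by minima and sums only. Let each $S^i_L$ consist instead of $\lceil(n/L)\ln(2n)\rceil$ independent uniformly random nodes. Part ($\Leftarrow$) of Lemma~\ref{lemred} holds for arbitrary sets, which gives~(i). A fixed optimal pair has fewer than $n$ detours. The nodes after the first on a path with at least $L$ arcs are all missed by $S^i_L$ with probability at most $1/(2n)$. Hence part ($\Rightarrow$) applies to this pair with probability at least $1/2$, which gives~(ii). So size $O(n^3\sqrt{k}\log^2 n)$ suffices for every acyclic instance satisfying~(\ref{sizes}). As a function of $n$ and $k$, this is optimal up to the logarithmic factors.

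\begin{thm}
\label{thmlb}
Let $11\le k\le N$. For each of the three neighborhoods, there is an acyclic digraph with at most $9N$ nodes for which every randomized pure dynamic program for \RecSP{} has size $\Omega(N^3\sqrt{k})$.
\end{thm}
\begin{proof}
Exchanging the two stages turns arc exclusion into arc inclusion, so assume that $\lambda_2=1$. Put
\[
K=k-4-3\lambda_1\ge4,\qquad H=\lfloor\sqrt{K}/2\rfloor\ge1,\qquad Z=\lfloor N/H\rfloor.
\]
Below, $a,b\in[N]$, $z\in[Z]$, $h,h'\in[H]$ and $j,j'\in[K]$.

\emph{The digraph.} Start with the following arcs, some of whose cost variables we call \emph{free}:
\begin{itemize}
\item the arcs $(x_a,x'_a)$ and $(y_b,y'_b)$, for which both variables are free;
\item the arcs $(s,x_a)$ and $(y'_b,t)$, for which the first-stage variables are free;
\item the arcs of the paths $(s,p_1,\dots,p_K)$, $(r_K,\dots,r_1,t)$ and $(u_{z,-H},\dots,u_{z,0},\dots,u_{z,H})$, for which the second-stage variables are free.
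\end{itemize}
Add five kinds of arcs. Each of these arcs has one \emph{special} variable, to which we assign a \emph{length}:
\[
\begin{array}{l|l|l|l}
\text{arc}&\text{special variable}&\text{stage}&\text{length}\\ \hline
(x'_a,y_b)&\kD(a,b)&\text{first}&0\\
(p_j,x_a)&\kP(a,j)&\text{second}&j\\
(x'_a,u_{z,-h})&\kU(a,z,h)&\text{second}&h\\
(u_{z,h'},y_b)&\kW(b,z,h')&\text{second}&h'\\
(y'_b,r_{j'})&\kR(b,j')&\text{second}&j'
\end{array}
\]
A variable that is neither free nor special is \emph{forbidden}. The digraph is acyclic and has $2+2K+4N+Z(2H+1)\le9N$ nodes.

A pair $(X,Y)$ \emph{uses} the variables $C_e$, $e\in X$, and $\oc_e$, $e\in Y$. If it uses no forbidden variable, then it uses exactly five special variables, of the form
\[
\kD(a',b'),\quad \kP(a,j),\quad \kU(a,z,h),\quad \kW(b,z,h'),\quad \kR(b,j').
\]
Let $\Sigma=j+h+h'+j'$ be their total length. Then $|X|=5$ and $|Y|=\Sigma+6$. Also $|X\cap Y|\le2$, with equality exactly when $(a',b')=(a,b)$. Therefore
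\begin{equation}
\label{rholb}
\rho(X,Y)=k+(\Sigma-K)+(1+\lambda_1)(2-|X\cap Y|).
\end{equation}
So feasibility implies $\Sigma\le K$. If $\Sigma=K$, then the pair is feasible exactly when $(a',b')=(a,b)$.

\emph{Test inputs.} Let $\mathcal{I}$ be the set of tuples $\omega=(a,b,z,h,h',j)$ with $j\in[H^2]$. Thus $|\mathcal{I}|=N^2ZH^4$. For such a tuple put $j'=K-j-h-h'$, which lies in $[K]$ because $j+h+h'\le3H^2<K$. The tuple determines a feasible pair with $\Sigma=K$, and hence five special variables. Give these five variables the value~1, the free variables the value~0, and all other variables the value~6. For this input, $\mathrm{OPT}=5$. Consider a program of size $M$. By~(ii) and averaging, one of its circuits outputs 5 for at least half of the tuples. Fix this circuit and call those tuples \emph{good}.

\emph{Parse trees.} A \emph{parse tree} is obtained by unfolding the circuit into a tree from its output, keeping both inputs of each occurrence of a sum gate and one input of each occurrence of a minimum gate. The output of the circuit is the minimum, over all parse trees, of the sum of the leaves. A parse tree is \emph{clean} if no leaf is a forbidden variable or $+\infty$. We claim:
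\begin{quote}
$(*)$ Every clean parse tree contains all variables used by some feasible pair.
\end{quote}
Indeed, let $\kappa$ be the sum of its constants. Set the variables of the tree to $0$ and all others to $\kappa+1$. By~(i), $\mathrm{OPT}\le\kappa$. So an optimal pair uses only variables of the tree.

For each good $\omega$, choose a parse tree $T_\omega$ of value 5 on the input of $\omega$. It is clean, and its special variables are among the five variables of $\omega$. By~$(*)$ it contains all five. Since its value is 5, it contains each of them exactly once.

A node of degree three in $T_\omega$ is an occurrence of a sum gate. It divides the tree into three \emph{parts}: its first subtree, its second subtree and the remainder. This gives an ordered partition of the kinds $\kD,\kP,\kU,\kW,\kR$ into three \emph{classes}. We select one such node $\nu$ as follows.

First take the node that separates the leaves $\kD,\kU,\kW$ from one another. Suppose that $\kP$ and $\kR$ are both in the class of $\kU$. Then walk from this node towards the leaves $\kU,\kP,\kR$, and take instead the first node at which the tree paths to these three leaves diverge. Proceed symmetrically if $\kP$ and $\kR$ are both in the class of $\kW$. At the selected node $\nu$, one of the following holds:
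\begin{itemize}
\item[(A)] $\kD,\kU,\kW$ are in three different classes, and if $\kP,\kR$ share a class, it is the class of $\kD$;
\item[(B)] $\{\kD,\kW\}$ is a class, and the other two classes are nonempty;
\item[(C)] $\{\kD,\kU\}$ is a class, and the other two classes are nonempty.
\end{itemize}

\emph{Counting.} Call two good tuples \emph{equivalent} if their selected nodes are occurrences of the same gate and give the same ordered partition. This divides the good tuples into at most $3^5M$ sets. We show that each set has at most $H^2$ elements.

Let $\omega$ and $\omega'$ be equivalent, and replace one part of $T_\omega$ with the corresponding part of $T_{\omega'}$. The result is a clean parse tree with exactly one special variable of each kind. By~$(*)$, these five variables are the special variables of a feasible pair, so their total length is at most $K$. The total length for $\omega$ is exactly $K$. Hence the length of the replaced class in $\omega'$ is at most its length in $\omega$. By symmetry, \emph{each class has the same total length in $\omega$ and in $\omega'$.}

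It follows that the mixed tree has total length exactly $K$. By~(\ref{rholb}), its five variables agree on the indices $a$, $b$ and $z$. Consequently, if one of these indices occurs in two different classes, then it has the same value in $\omega$ and $\omega'$. The index $a$ occurs in $\kD,\kP,\kU$, the index $b$ in $\kD,\kW,\kR$, and the index $z$ in $\kU,\kW$. In each of the cases (A)--(C), each of the three indices occurs in two different classes. So equivalent tuples agree on $a$, $b$ and $z$.

It remains to count the triples $(h,h',j)$. If $\kP$ and $\kR$ are in different classes, then the fixed length of the class of $\kP$ determines $j$ from $(h,h')$. This leaves at most $H^2$ tuples. If $\kP$ and $\kR$ are in the same class, then, by (A)--(C), $\kU$ and $\kW$ lie in the two other classes, one in each. These classes have lengths $h$ and $h'$, so $h$ and $h'$ are fixed. Only $j\in[H^2]$ can vary, and again there are at most $H^2$ tuples.

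Thus $3^5MH^2\ge N^2ZH^4/2$. Since $ZH\ge N/2$, we obtain $M\ge N^3H/972=\Omega(N^3\sqrt{k})$.
\end{proof}

\section{The \RecSP{} problem in multidigraphs with cycles}
\label{seccyc}

If $G$ has cycles, two paths can visit their common nodes in different orders, and the decomposition into segments is lost. In this section we determine how far polynomial solvability nevertheless extends.

We recall the definition of directed treewidth~\cite{JRST01}. An \emph{arboreal decomposition} of $G$ consists of an arborescence, a partition of $V$ into nonempty bags indexed by its nodes, and a guard set $Z_e\subseteq V$ for each of its arcs $e$. The union of the bags below $e$ must be disjoint from $Z_e$, and no walk in $G-Z_e$ may leave this union and return to it. The width is the largest size of the union of a bag with the guards of its incident arcs, minus one. The \emph{directed treewidth} $\dtw(G)$ is the minimum width.

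Acyclic multidigraphs have directed treewidth~0. If deleting a nonempty set $Z$ of nodes makes $G$ acyclic, then $\dtw(G)\le|Z|$. To see this, take a path of bags consisting of $Z$ followed by the other nodes in topological order, with all guards equal to $Z$.

\subsection{Multidigraphs of bounded directed treewidth}

A \emph{haven of order $r$} assigns to each $Z\subseteq V$ with $|Z|<r$ a strong component $\beta(Z)$ of $G-Z$, so that $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$. A digraph with a haven of order $r$ has directed treewidth at least $r-1$~\cite[(3.1)]{JRST01}. This has the following well-known consequence:
\begin{quote}
(S) If $\dtw(G)\le w$, then for every $T\subseteq V$ there is a set $Z$ of at most $w+1$ nodes such that each strong component of $G-Z$ contains at most $|T|/2$ nodes of $T$.
\end{quote}
Otherwise, the components containing more than half of $T$ would form a haven of order $w+2$.

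Call $S\subseteq V$ \emph{$p$-limited} if every simple path of $G$ has at most $p$ maximal subpaths with all nodes in $S$. A single node counts as a subpath. The next lemma is a convenient form of the decomposition used in~\cite{JRST01}.

\begin{lem}
\label{lemtree}
Let $\dtw(G)\le w$ and $p=6w+9$. In $n^{O(w+1)}$ time one can construct a rooted binary tree with leaf set $V$ in which the set of leaves of every subtree is $p$-limited.
\end{lem}
\begin{proof}
Put $b=w+1$. We build a tree recursively for each set $S$ that is given as a strong component of $G-T$ with $|T|\le2b$. If $|S|=1$, the tree is a leaf. Otherwise choose $v\in S$ and put $T'=T\cup\{v\}$. By exhaustive search, find a set $Z$ as in~(S) for $T'$. Put $U=T'\cup Z$, so that $|U|\le3b+1$. Since $T\subseteq U$, the set $S\setminus U$ is a union of strong components $S_1,\dots,S_q$ of $G-U$. We list them in topological order. Each is smaller than $S$, because it avoids $v$.

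The set $S_i$ lies in a strong component $Q$ of $G-Z$, and $|T'\cap Q|\le b$. Put $T_i=Z\cup(T'\cap Q)\subseteq U$, so that $|T_i|\le2b$. The strong component of $G-T_i$ containing $S_i$ lies in $Q$. It therefore avoids $U$, and so it equals $S_i$. Hence the recursion applies to $S_i$ and $T_i$. Form the tree for $S$ by joining, one at a time, the trees for $S_1,\dots,S_q$ and then the nodes of $S\cap U$.

We check that the new sets are $p$-limited. Deleting $U$ from a simple path leaves at most $|U|+1$ subpaths. None of them can leave $S$ and return, since $S$ is a strong component of $G-T$. Inside $S$, each of them visits the sets $S_i$ in order. So each meets $S_1\cup\dots\cup S_i$ in at most one subpath. Adding nodes of $U$ to this set creates at most $|U|$ further subpaths. The total is at most $2|U|+1\le6b+3=p$.

Apply this procedure, with $T=\emptyset$, to the strong components of $G$, and join their trees one at a time in topological order. The unions formed in this last step are 1-limited. Different searches use different nodes $v$, so there are at most $n$ searches. Each takes $n^{O(w+1)}$ time.
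\end{proof}

\begin{thm}
\label{thmdtw}
For each of the three neighborhoods, \RecSP{} in a multidigraph of directed treewidth $w$ can be solved in $n^{O(w+1)}$ time, with $k$ part of the input.
\end{thm}
\begin{proof}
Construct the tree from Lemma~\ref{lemtree}. If $w$ is not known, try $w=0,1,\dots$ until all searches succeed. We identify a subtree with its set of leaves $S$.

A \emph{linkage in $S$} is a collection of at most $p$ node-disjoint simple paths in the subgraph induced by $S$. Single-node paths and the empty collection are allowed. Its \emph{type} is the set of pairs (first node, last node) of its paths. The \emph{key} of a pair $(\mathcal{L}_1,\mathcal{L}_2)$ of linkages consists of their two types and the number $\rho(\mathcal{L}_1,\mathcal{L}_2)$, computed from their arc sets. The cost of the pair is $c^1(\mathcal{L}_1)+c^2(\mathcal{L}_2)$. For each $S$ in the tree and each key, we store at most one pair of linkages in $S$. For a leaf $\{v\}$, we store all four pairs.

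Let $S$ have children $S'$ and $S''$. Consider every choice of a pair $(\mathcal{L}'_1,\mathcal{L}'_2)$ stored at $S'$, a pair $(\mathcal{L}''_1,\mathcal{L}''_2)$ stored at $S''$, and two sets $E_1,E_2$ of at most $2p$ arcs each that run between $S'$ and $S''$, in either direction. Accept the choice if, for $i=1,2$,
\begin{itemize}
\item each arc of $E_i$ goes from the last node of a path of $\mathcal{L}'_i\cup\mathcal{L}''_i$ to the first node of such a path, and
\item adding $E_i$ to these paths produces a linkage $\mathcal{L}_i$.
\end{itemize}
For each key, store a cheapest pair $(\mathcal{L}_1,\mathcal{L}_2)$ obtained in this way.

Since $S'$ and $S''$ are disjoint, acceptance and the new types depend only on the old types and on $E_1,E_2$. The arcs inside $S'$, the arcs inside $S''$ and the arcs between them form three disjoint sets. Hence
\[
\rho(\mathcal{L}_1,\mathcal{L}_2)=\rho(\mathcal{L}'_1,\mathcal{L}'_2)+\rho(\mathcal{L}''_1,\mathcal{L}''_2)+\rho(E_1,E_2),
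\]
and the costs add up in the same way. At the root, return a cheapest stored pair with $\rho\le k$ in which both types are $\{(s,t)\}$. Every such pair is feasible.

Let $(X,Y)$ be optimal. Every set $S$ in the tree is $p$-limited, so the restrictions of $X$ and $Y$ to $S$ are linkages. We show by induction that $S$ stores a pair with the same key as these restrictions and no greater cost. This is clear for leaves. For an inner set $S$, take the pairs given by induction at $S'$ and $S''$. Let $E_1$ and $E_2$ be the sets of arcs of $X$ and $Y$ between $S'$ and $S''$. Each of these sets joins at most $2p$ subpaths, so it has at most $2p$ arcs. By the preceding paragraph, this choice is accepted and gives the required key at no greater cost. Taking $S=V$ shows that the returned pair is optimal.

There are $n^{O(p)}$ keys and, by~(\ref{sizes}), $n^{O(p)}$ choices of $E_1,E_2$. This gives the running time.
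\end{proof}

\subsection{Hardness results}

The \emph{cylindrical grid of order $r$} has nodes $v^i_j$, where $i\in[r]$ and $j\in\mathbb{Z}_{2r}$. The arcs $(v^i_j,v^i_{j+1})$ form its $i$th \emph{cycle}. For $i<r$, \emph{column} $j$ has the \emph{radial arc} $(v^i_j,v^{i+1}_j)$ if $j$ is even, and $(v^{i+1}_j,v^i_j)$ if $j$ is odd. Replace each node of degree four with an arc whose tail receives the entering arcs and whose head emits the leaving arcs. Any subdivision of the resulting digraph is a \emph{cylindrical wall of order $r$}. We use the directed grid theorem of Kawarabayashi and Kreutzer in the following form~\cite[Theorem~1.2 and Remark~3.4]{KK15}:
\begin{quote}
(G) For every $r$ there is $g(r)$ such that every digraph of directed treewidth at least $g(r)$ contains a cylindrical wall of order $r$ as a subgraph.
\end{quote}

We need hard instances that fit into walls. They are built from an ordered list of \emph{strands}, that is, unfinished arcs. Start with $d$ strands whose tails are not yet specified. An \emph{$(i,o)$-operation} creates a node, makes it the head of $i$ consecutive strands, and replaces these strands in the list with $o$ new strands leaving the node. We allow
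\[
(i,o)\in\{(1,1),(1,2),(2,1),(0,1),(1,0)\},
\]
where for $i=0$ the new strand may be inserted anywhere. We call a $(1,2)$-operation a \emph{split} and a $(2,1)$-operation a \emph{merge}. After finitely many operations, every initial strand must have a head, and the list must again contain $d$ strands. Then the $l$th final strand is identified with the $l$th initial strand, for each $l\in[d]$. This produces $d$ \emph{closing arcs}. We call the resulting digraph \emph{circular}.

\begin{lem}
\label{lemwall}
A circular digraph is planar, has maximum degree at most~3, and becomes acyclic when its closing arcs are deleted. Every cylindrical wall of sufficiently large order contains a subdivision of it.
\end{lem}
\begin{proof}
The degree bound is immediate. Every arc other than a closing arc goes from an earlier node to a later one, which proves the statement about acyclicity.

We draw a subdivision in a large cylindrical grid by sweeping through the columns, starting from column~0. Between operations, the $l$th strand of the list runs along cycle $2l$. Each of the steps below uses a fresh column, in which all strands not involved continue along their cycles.

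A strand can move to an adjacent unoccupied cycle by taking one radial arc in a column of suitable parity. Repeating such moves brings the strands to any prescribed cycles that respect their order. A $(1,1)$-operation marks a node on a strand, and a $(1,0)$-operation ends a strand. A $(0,1)$-operation starts a strand on an unoccupied cycle at the required place in the order. For a split, the strand continues along its cycle and also takes a radial arc to an adjacent unoccupied cycle. For a merge, the two strands are brought to adjacent cycles, and one is led into the other by a radial arc. After each operation, we move the strands back to the cycles $2,4,\dots$.

When all operations are done, the strands lie on their initial cycles, and we extend them to column~0. The numbers of cycles and columns used do not depend on the order of the grid. So every sufficiently large grid contains a subdivision. In particular, the digraph is planar.

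Each node of this subdivision has at most one entering arc or at most one leaving arc. Hence replacing it with an arc, as in the definition of a wall, only subdivides an incident arc. At a source or a sink we use only the relevant end of the new arc. Therefore a wall of the same order also contains a subdivision.
\end{proof}

In the \textsc{Clique} problem, we are given a simple undirected graph $F$ on the node set $[N]$ and an integer $q$ with $2\le q\le N$. We ask whether $F$ has $q$ pairwise adjacent nodes. The problem is NP-complete, and it is W[1]-hard with parameter $q$ (see~\cite{CFK15}). Under the Exponential Time Hypothesis (ETH), it cannot be solved in $g(q)N^{o(q)}$ time for any computable function $g$~\cite{CHKX06}.

\begin{lem}
\label{lemclique}
For each of the three neighborhoods, there is a polynomial-time reduction from \textsc{Clique} to \RecSP{} in a circular digraph with $O(q^2N^2)$ nodes and $2q-2$ closing arcs. The instance has $k\ge2q$ and $(C_e,\oc_e)\in\{(0,0),(0,1),(1,0)\}$ for all arcs $e$. It satisfies $\mathrm{OPT}=0$ if and only if $F$ has a clique of size $q$.
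\end{lem}
\begin{proof}
Arcs are \emph{red}, \emph{blue} or \emph{shared}, with costs $(C_e,\oc_e)=(0,1)$, $(1,0)$ and $(0,0)$, respectively. Strands named $R$ are red, and strands named $B$ are blue. To \emph{cross} a red strand and an adjacent blue strand, we merge them, continue with a path of one or two shared arcs, and split again. The two new strands take the colors and names of the old ones, in the opposite order.

Start with the list $R_q,\dots,R_2,B_2,\dots,B_q$ and perform the following steps.
\begin{enumerate}
\item Create $s$ between $R_2$ and $B_2$, with one shared strand leaving it. Split this strand into $R_1,B_1$.
\item By repeated splits, turn each $R_i$ into a \emph{bundle} $R_i^1,\dots,R_i^N$, and each $B_j$ into a bundle $B_j^1,\dots,B_j^N$.
\item Move all blue strands to the left of all red strands, crossing each red--blue pair exactly once. Call $R_i^u$ and $B_j^v$ \emph{compatible} if $i=j$ and $u=v$, or if $i\ne j$ and $uv$ is an edge of $F$. A crossing has two shared arcs if its strands are compatible, and one otherwise.
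\item Merge each bundle back into a single strand $R_i$ or $B_j$. Before merging, lengthen its strands by $(1,1)$-operations, so that all $N$ routes through the bundle, from its first split to its last merge, have the same number of arcs. Choose this number to be at least $5q$ and at most $O(qN)$.
\item The list is now $B_1,\dots,B_q,R_q,\dots,R_1$. Merge $B_q$ and $R_q$ into a shared strand, and end this strand at $t$.
\item Cross each remaining blue strand with each remaining red strand, using one shared arc per crossing. The list becomes $R_{q-1},\dots,R_1,B_1,\dots,B_{q-1}$.
\end{enumerate}
The closing arcs identify the final $R_i$ with the initial $R_{i+1}$, and the final $B_j$ with the initial $B_{j+1}$. The digraph is circular and has $O(q^2N^2)$ nodes.

Each crossing involves just one red strand. So the red and shared arcs form a chain that leads from $s$ through the bundles of $R_1,\dots,R_q$ to $t$, with $N$ routes through each bundle. Consequently, the paths $X\in\Phi$ with $C(X)=0$ correspond bijectively to the vectors $(u_1,\dots,u_q)\in[N]^q$, where $X$ follows $R_i^{u_i}$. All these paths have the same number $\ell_1$ of arcs. In the same way, the paths $Y\in\Phi$ with $\oc(Y)=0$ correspond to the vectors $(v_1,\dots,v_q)\in[N]^q$, and all have the same number $\ell_2$ of arcs. Put
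\[
\sigma=2+(q-1)^2+2q^2,\qquad k=\lambda_1(\ell_1-\sigma)+\lambda_2(\ell_2-\sigma).
\]
Since $\ell_1,\ell_2\ge5q^2$ and $\sigma\le3q^2$, we have $k\ge2q$.

Let $(X,Y)$ be a pair of cost zero. Let $\gamma$ be the number of pairs $(i,j)\in[q]^2$ for which $R_i^{u_i}$ and $B_j^{v_j}$ are compatible. The two paths have two common arcs at $s$ and $t$, a further $q^2+\gamma$ from step~3, and $(q-1)^2$ from step~6. Thus $|X\cap Y|=\sigma-(q^2-\gamma)$, and
\begin{equation}
\label{rhoclique}
\rho(X,Y)=k+(\lambda_1+\lambda_2)(q^2-\gamma).
\end{equation}
In particular, $k\le|A|$.

($\Rightarrow$) If $\mathrm{OPT}=0$, then by~(\ref{rhoclique}) some pair of cost zero has $\gamma=q^2$. The pairs $(i,i)$ give $u_i=v_i$ for all $i$. The other pairs show that $u_iu_j$ is an edge whenever $i\ne j$. So $u_1,\dots,u_q$ form a clique of size $q$.

($\Leftarrow$) If $u_1,\dots,u_q$ form a clique, take $v_i=u_i$ for all $i$. Then $\gamma=q^2$. By~(\ref{rhoclique}), the corresponding pair of cost zero is feasible.
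\end{proof}

\begin{thm}
\label{thmplanar}
For each of the three neighborhoods, with $k$ part of the input, the following statements hold for \RecSP{} in planar digraphs of maximum degree~3 with costs in $\{0,1\}$.
\begin{itemize}
\item[(a)] The problem is strongly NP-hard, and it cannot be approximated in polynomial time within any factor unless $\mathrm{P}=\mathrm{NP}$. This holds even if deleting at most $k$ arcs makes the digraph acyclic.
\item[(b)] Let $w$ be either the directed treewidth or the minimum number of arcs whose deletion makes the digraph acyclic. The problem is W[1]-hard with parameter $w$. Under ETH, it cannot be solved in $g(w)n^{o(w)}$ time for any computable function $g$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{lemwall}, the digraphs from Lemma~\ref{lemclique} are planar and have maximum degree~3. They become acyclic when their $2q-2\le k$ closing arcs are deleted. An approximation algorithm with any finite ratio would decide whether $\mathrm{OPT}=0$. This proves~(a). Deleting the heads of the closing arcs also leaves an acyclic digraph. So both parameters in~(b) are at most $2q-2$, and (b) follows from the bounds for \textsc{Clique}.
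\end{proof}

Part~(a) settles the entry of~\cite[Table~1]{JKZ} for the symmetric difference neighborhood in nearly acyclic planar digraphs. Part~(b) shows that, under ETH, the exponent in Theorem~\ref{thmdtw} is optimal up to a constant factor.

To \emph{suppress} a node $v$ that is incident only to two arcs $(u,v)$ and $(v,u')$ is to replace $v$ and these arcs with one arc $(u,u')$. A class of multidigraphs is \emph{closed under topological minors} if it is closed under isomorphism, taking subgraphs and suppressing nodes. Acyclic multidigraphs and planar multidigraphs are two examples.

\begin{thm}
\label{thmdich}
Let $\mathcal{G}$ be a class of multidigraphs closed under topological minors. Fix one of the three neighborhoods, and let $k$ be part of the input. If $\mathcal{G}$ has bounded directed treewidth, then \RecSP{} in $\mathcal{G}$ is solvable in polynomial time. Otherwise it is strongly NP-hard, and it cannot be approximated in polynomial time within any factor unless $\mathrm{P}=\mathrm{NP}$, even for costs in $\{0,1\}$.
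\end{thm}
\begin{proof}
The first case is Theorem~\ref{thmdtw}. In the second case, (G) and closure under subgraphs show that $\mathcal{G}$ contains cylindrical walls of arbitrarily large order. By Lemma~\ref{lemwall}, it contains a subdivision of every circular digraph. By closure under suppression, it contains every circular digraph. Hence all instances constructed in Lemma~\ref{lemclique} belong to $\mathcal{G}$.
\end{proof}

\section{Conclusion}
\label{secconc}

For all three neighborhoods, the recoverable robust shortest path problem with interval costs can be solved in acyclic multidigraphs in $O(n^3\sqrt{k}\log^2 n)$ time after linear-time preprocessing. For $11\le k\le n/9$, randomized pure dynamic programs can improve this bound by at most the logarithmic factors. Polynomial solvability extends to bounded directed treewidth. With $k$ part of the input, it extends to no other class closed under topological minors, unless $\mathrm{P}=\mathrm{NP}$.

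Several questions remain. Our lower bound uses dense digraphs, and for $m=O(n)$ Theorem~\ref{thmdag} does not improve on the product graph. It would be interesting to determine the optimal size of a pure dynamic program for every density. Our hubs are either random or computed from the costs, and we do not know whether a single $(\min,+)$ circuit of size close to $n^3\sqrt{k}$ exists. Finally, Lemma~\ref{lemclique} needs a large recovery parameter, so the boundary of polynomial solvability for fixed $k$ may differ from that in Theorem~\ref{thmdich}.

\end{document}
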